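\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\begin{document}
\title{The Worst Case Loss from Transmitting Estimates Instead of Measurements in Multi-Sensor Kalman Filtering with Packet Drops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies remote estimation of a linear Gaussian process by $M\geq2$ sensors with independent noises, which share a packet dropping channel under a schedule that does not depend on the measured values. A lone sensor never loses by sending its local Kalman estimate in place of its measurement. We ask how much can be lost when there are several sensors. For every system and every pattern of received packets, we show that the optimal error covariance grows by at most the factor
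$c_M=1+\frac M2\big(1+\sqrt{(M+3)/(M-1)}\,\big)$,
which equals $2+\sqrt5$ for two sensors. A simple recursive estimator meets this bound, and no sensor needs to be detectable. Over systems of unrestricted dimension the constant is exact. It remains exact when each scheme uses its own optimal schedule, if reception probabilities close to one are allowed. When the local filters are in steady state and at most one packet arrives at a time, we also show that the worst case factor for state dimension $n$ is of order $\min(M,n)$.
\end{abstract}

\section{Introduction}
A sensor that reports over an unreliable link can send either its latest measurement or the output of a local Kalman filter. For a single sensor the second choice is always at least as good, since one received estimate makes up for all earlier losses. This fact is a common reason for assuming that estimates are sent also when several sensors share a channel. In that setting, however, each local filter is tuned without regard to the other sensors, and a remote estimator that misses some of its outputs cannot in general undo it.

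\emph{Related Work}: Transmission of estimates by one sensor was analyzed in \cite{XuHespanha,Schenato} and shown to be optimal in \cite{GuptaHassibiMurray}. Leong, Dey and Quevedo \cite{LDQ} considered several sensors on a collision channel, and derived structural results on variance based scheduling for each type of packet. Their recursive fusion of estimates did better than the transmission of measurements in all twenty random trials of \cite[Table I]{LDQ}. In \cite[Sec. V-D]{LDQ} they count accuracy in favour of estimates, and weaker detectability requirements in favour of measurements. The present paper starts from that comparison.

The closest analytical work is that of Chiuso and Schenato \cite{ChiusoSchenato}. They compare the fusion of measurements and of local estimates under packet loss in particular noise regimes, and prove that limited bandwidth cannot match the transmission of whole measurement histories. In track fusion, common process noise is known to correlate the local errors \cite{BarShalomCampo}, and the gap between memoryless fusion and centralized filtering was found to widen with the number of sensors \cite{ChenKirubarajanBarShalom}. Other choices of packet are studied in \cite{GuptaMartinsBaras,Sui}. We know of no earlier comparison of the two schemes, for more than one sensor, that holds uniformly over systems and reception patterns.

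\emph{Summary of Contributions}: We determine how much worse local estimates can be than measurements, for $M\geq 2$ sensors with independent noises and schedules that do not depend on the measured values.
\begin{itemize}
\item The loss is at most a factor $c_M\in(M+2,M+\frac94)$ in the positive semi-definite order, at every time and for every reception pattern (Theorem \ref{upper_thm}). Detectability is not needed.
\item The constant $c_M$ is exact. There are stable systems, of large dimension, for which \emph{every} schedule of estimates is worse than round robin transmission of measurements by a factor arbitrarily close to $c_M$ (Theorem \ref{sharp_thm}). Hence $c_M$ is also the supremum, over systems and reception probabilities, of the ratio of the optimal average costs (Corollary \ref{cost_cor}).
\item For steady state local filters on a collision channel, the worst case factor in state dimension $n$ lies between $\frac14\min(M,n)$ and $\min(c_M,35n)$ (Theorem \ref{dim_thm}).
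\end{itemize}

Section \ref{model_sec} describes the estimators and Section \ref{opt_sec} the scheduling problems. Sections \ref{sensor_sec} and \ref{dim_sec} treat the dependence on $M$ and on $n$. The longer proofs are in the appendix.

\section{System Model and Transmission Schemes}
\label{model_sec}
As in \cite{LDQ}, the process and the sensors are
\begin{equation}
x_{k+1}=Ax_k+w_k,\qquad y_{m,k}=C_mx_k+v_{m,k},
\end{equation}
with $x_k\in\mathbb R^n$, $k\geq0$ and $m=1,\dots,M$. All variables are zero mean and jointly Gaussian. The noises are white and mutually independent, with covariances $Q\geq0$ and $R_m>0$, and for $k\geq 0$ they are independent of $x_0$. For symmetric matrices, $X\leq Y$ means that $Y-X$ is positive semi-definite.

Sensor $m$ runs a Kalman filter on its own measurements, with gain $K^s_{m,k}$ and estimates $\hat x^s_{m,k|k-1}$ and $\hat x^s_{m,k|k}$. We allow two regimes.

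In the \emph{transient regime}, $\hat x^s_{m,k|k}=\E[x_k|y_{m,0},\dots,y_{m,k}]$. No further assumption is made.

In the \emph{steady state regime}, each $(A,C_m)$ is detectable, $(A,Q^{1/2})$ is stabilizable, and the filters use their limiting gains $K_m^s$. The matrices $F_m\triangleq A(I-K^s_mC_m)$ are then stable. The noises are extended to negative times, and $e_{m,k}\triangleq x_k-\hat x^s_{m,k|k-1}$ is the stationary solution of
\begin{equation}
\label{local_error}
e_{m,k+1}=F_me_{m,k}+w_k-AK^s_mv_{m,k}.
\end{equation}
Here $x_0$ may be correlated with $\{w_k\}_{k<0}$, but not with any measurement noise.

Because of collisions, at most one packet arrives at each time. We write $\sigma_k=m$ if a packet of sensor $m$ arrives at time $k$, and $\sigma_k=0$ if none does. The sequence $\sigma$ is the \emph{reception pattern}. It is known to the remote estimator and independent of the Gaussian variables, so we regard it as fixed when computing covariances.

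\subsection{Transmitting Measurements}
If the packets are the measurements, the optimal estimator is a Kalman filter. Let $P^y_k$ be its filtering error covariance and $K_k$ its gain. Starting from $\hat x_{0|-1}=0$, it computes
\begin{equation}
\label{meas_filter}
\begin{split}
\hat x_{k|k}&=\hat x_{k|k-1}+K_k(y_{\sigma_k,k}-C_{\sigma_k}\hat x_{k|k-1}),\\
\hat x_{k+1|k}&=A\hat x_{k|k},
\end{split}
\end{equation}
with no correction when $\sigma_k=0$.

\subsection{Transmitting State Estimates}
If the packets are the local estimates, let $P^e_k$ be the conditional covariance of $x_k$ given all of $\{\hat x^s_{\sigma_j,j|j}:j\leq k,\ \sigma_j\neq0\}$. No remote estimator can do better than $P^e_k$.

Our upper bounds use the \emph{plug-in estimator}, which runs (\ref{meas_filter}) with $C_m\hat x^s_{m,k|k}$ in place of $y_{m,k}$ and with unchanged gains:
\begin{equation}
\label{plugin}
\begin{split}
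\check x_{k|k}&=\check x_{k|k-1}+K_kC_{\sigma_k}(\hat x^s_{\sigma_k,k|k}-\check x_{k|k-1}),\\
\check x_{k+1|k}&=A\check x_{k|k},\qquad \check x_{0|-1}=0.
\end{split}
\end{equation}
It needs no cross-covariances. Its filtering error covariance $\check P_k$ satisfies $P^e_k\leq\check P_k$.

The inequality $P_k^e\leq P_k^y$ can fail even for scalar systems.

\begin{example}
\label{scalar_ex}
Let $A=Q=C_1=C_2=1$, $R_1<1/9$ and $R_2=2$, in steady state, so that $K_2^s=1/2$. Let $\sigma_{k-1}=1$ and $\sigma_k=2$. Since $P^y_{k-1}\leq R_1$,
$$P^y_k\leq\Big(\frac1{1+R_1}+\frac12\Big)^{-1}<\frac57 .$$
Now let estimates be sent, and reveal $x_0$ and all noises except $w_{k-1},v_{2,k-1},v_{2,k}$. Only the last packet depends on these three, and it does so through $w_{k-1}+v_{2,k}+\frac12v_{2,k-1}$. Hence $P^e_k\geq(1+2/5)^{-1}=5/7$.
\end{example}

\section{The Two Scheduling Problems}
\label{opt_sec}
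A policy schedules at most one sensor at each time, using past decisions and packet outcomes. This includes the variance based policies of \cite{LDQ}. We write $\nu_{m,k}=1$ if sensor $m$ is scheduled at time $k$, and $\nu_{m,k}=0$ otherwise. A transmission by sensor $m$ costs $E_m\geq0$ and succeeds with probability $\lambda_m$, independently of everything else. For $\beta\in(0,1)$ let
\begin{equation}
\label{cost}
\begin{split}
J^e\triangleq\inf\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\E\Big[&\beta\tr P^e_k\\
&+(1-\beta)\sum_{m}\nu_{m,k}E_m\Big],
\end{split}
\end{equation}
where the infimum is over policies. Define $J^y$ in the same way with $P^y_k$. Each scheme is thus given its own best schedule.

\section{Dependence on the Number of Sensors}
\label{sensor_sec}
In this section we find the smallest $c$ for which $P^e_k\leq cP^y_k$ holds in all systems with $M\geq2$ sensors.

\emph{Preliminaries}: Let $b>2$ be the larger root of $b+1/b=M+1$, and define
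\begin{equation}
\label{cM}
c_M\triangleq\frac{b^2}{b-1}=1+\frac M2\bigg(1+\sqrt{\frac{M+3}{M-1}}\bigg).
\end{equation}
The two expressions agree because $c_M-1=Mb/(b-1)$ and $(b+1)^2/(b-1)^2=(M+3)/(M-1)$. We also have
\begin{equation}
\label{identities}
\frac{Mc_M}{c_M-1}=b,\qquad c_M=M+2+\frac1{b(b-1)}.
\end{equation}
For a scalar random variable, $\|X\|^2\triangleq\E X^2$. The Euclidean norm is written $|\cdot|$.

The upper bounds rest on the following standard property of innovations \cite{AndersonMoore}, which is a filtering form of Kalman's return difference inequality \cite{Kalman}.

\begin{lemma}
\label{residual_lemma}
In either regime and for each $m$, the residuals $r_{m,k}\triangleq y_{m,k}-C_m\hat x^s_{m,k|k}$ are uncorrelated over time and have covariance at most $R_m$.
\end{lemma}
\begin{proof}
The innovations $\iota_k=y_{m,k}-C_m\hat x^s_{m,k|k-1}$ are uncorrelated, with covariances $S_k\geq R_m$. We have $r_{m,k}=(I-C_mK^s_{m,k})\iota_k=R_mS_k^{-1}\iota_k$, whose covariance is $R_mS_k^{-1}R_m\leq R_m$.
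\end{proof}

\subsection{Upper Bound}
\begin{theorem}
\label{upper_thm}
Let $M\geq2$. In either regime, for every reception pattern and every $k$,
$$P^e_k\leq\check P_k\leq c_MP^y_k .$$
\end{theorem}
\begin{proof}
Fix $a\in\mathbb R^n$ and write $a^T\hat x_{k|k}=\sum_j\ell_j^Ty_{\sigma_j,j}$, where $j$ runs over the reception times up to $k$. Define
\begin{gather*}
\chi\triangleq a^Tx_k-\sum_j\ell_j^TC_{\sigma_j}x_j,\\
\zeta_m\triangleq\sum_{j:\sigma_j=m}\ell_j^Tv_{m,j},\qquad
\eta_m\triangleq\sum_{j:\sigma_j=m}\ell_j^Tr_{m,j}.
\end{gather*}
Since (\ref{plugin}) applies the same coefficients $\ell_j$ to $y_{\sigma_j,j}-r_{\sigma_j,j}$,
\begin{equation}
\label{two_errors}
\begin{split}
a^T(x_k-\hat x_{k|k})&=\chi-\textstyle\sum_m\zeta_m,\\
a^T(x_k-\check x_{k|k})&=\chi-\textstyle\sum_m\zeta_m+\sum_m\eta_m .
\end{split}
\end{equation}
By Lemma \ref{residual_lemma}, $\|\eta_m\|\leq\|\zeta_m\|$.

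Let $\mathcal H_0$ be the closed span of the entries of $x_0$ and of all $w_j$, and $\mathcal H_m$ that of the entries of all $v_{m,j}$. These $M+1$ spaces are orthogonal. We have $\chi\in\mathcal H_0$, $\zeta_m\in\mathcal H_m$, and $\eta_m=\eta_m'+\eta_m''$ with $\eta'_m\in\mathcal H_0$ and $\eta''_m\in\mathcal H_m$. Define $t,s,p,q\geq0$ by $t=\|\chi\|$ and
$$s^2=\sum_m\|\zeta_m\|^2,\quad p^2=\sum_m\|\eta_m'\|^2,\quad q^2=\sum_m\|\eta''_m\|^2 .$$
Then $p^2+q^2\leq s^2$ and $a^TP^y_ka=t^2+s^2$, while
\begin{align*}
a^T\check P_ka&=\Big\|\chi+\sum_m\eta'_m\Big\|^2+\sum_m\|\eta''_m-\zeta_m\|^2\\
&\leq(t+\sqrt Mp)^2+(q+s)^2 .
\end{align*}
For $\gamma>1$ we have $(X+Y)^2\leq\gamma X^2+\frac\gamma{\gamma-1}Y^2$. Apply this with $\gamma=c_M$ to the first square and with $\gamma=b$ to the second. By (\ref{identities}) and (\ref{cM}),
\begin{align*}
a^T\check P_ka&\leq c_Mt^2+b(p^2+q^2)+\frac b{b-1}s^2\\
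&\leq c_M(t^2+s^2).\qedhere
\end{align*}
\end{proof}

\begin{remark}
The bound holds pattern by pattern, so it also covers Markovian packet drops. Any policy that keeps a positive moment of $\tr P^y_k$ bounded does the same for $\tr\check P_k$. In the transient regime this is true even if no pair $(A,C_m)$ is detectable. Weaker detectability requirements are therefore not an inherent advantage of sending measurements.
\end{remark}

\begin{remark}
There is no bound in the opposite direction. Take $A=Q=C_1=1$, a large $R_1$, and a single reception from sensor 1 at a very late time. Then $P^y_k$ is close to $R_1$, while $P_k^e$ is of order at most $\sqrt{R_1}$.
\end{remark}

\subsection{Exactness of the Constant}
The proof above allows two sources of loss. The process noise parts of the $M$ local errors may add coherently, and each local filter may amplify its own measurement noise. One might expect a better remote estimator or a better schedule to avoid this, for instance by polling one sensor twice in a row to recover a measurement. In the worst case neither helps.

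\begin{theorem}
\label{sharp_thm}
Let $M\geq2$ and $0<c<c_M$. There exist a system with $M$ sensors and nilpotent $A$, and an integer $k_0$, such that in either regime and for all $k\geq k_0$:
\\(i) $\tr P^y_k\leq1$ whenever $\sigma_{k-k_0+1},\dots,\sigma_k$ are consecutive terms of the sequence $1,2,\dots,M,1,2,\dots$;
\\(ii) $\tr P^e_k\geq c$ for every reception pattern.
\end{theorem}
\begin{proof}
The construction is given in Appendix \ref{sharp_app}.
\end{proof}

Since $A$ is stable, these systems meet the detectability and stabilizability assumptions of \cite{LDQ}.

\subsection{Optimal Costs}
\begin{corollary}
\label{cost_cor}
Let $M\geq 2$. In either regime, $J^e\leq c_MJ^y$. Conversely, given $\beta$, $E_1,\dots,E_M$ and $0<c<c_M$, there exist a stable system and $\lambda_0<1$ such that $J^e>cJ^y$ whenever all $\lambda_m\geq\lambda_0$.
\end{corollary}
\begin{proof}
A given policy produces the same patterns and the same energy use in both schemes, so the first claim follows from Theorem \ref{upper_thm}.

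For the second, apply Theorem \ref{sharp_thm} with some $c'\in(c,c_M)$, and let $\Pi=\sup_k\E|x_k|^2<\infty$. Multiply the state by $\sqrt\Gamma$, keeping the same measurements. Then $J^e\geq\beta\Gamma c'$, while round robin scheduling gives
$$J^y\leq\beta\Gamma\big(1+(1-\lambda_0^{k_0})\Pi\big)+(1-\beta)\max_mE_m .$$
It remains to take $\lambda_0$ close to one and $\Gamma$ large.
\end{proof}

\begin{remark}
The lower bounds apply to all remote estimators, including the two that use local estimates in \cite[Sec. II]{LDQ}. The upper bounds are proved for the conditional mean and for (\ref{plugin}). The latter has the recursive form of \cite[Sec. II-A]{LDQ}, but with gain $K_kC_{\sigma_k}$ in place of a gain optimized one step at a time. We do not claim an upper bound for those stepwise gains.
\end{remark}

\section{Dependence on the State Dimension}
\label{dim_sec}
The systems of Theorem \ref{sharp_thm} have many states. We now show that in steady state a large loss is impossible without many states. Throughout this section we take $R_m=I$, which only rescales the measurements.

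Residuals of different sensors are correlated. The next lemma bounds this correlation in terms of the later sensor alone.

\begin{lemma}
\label{cross_lemma}
In the steady state regime, for each $m$ there is a nonincreasing sequence $\Phi_m(1),\Phi_m(2),\ldots\geq0$ with $\sum_d\Phi_m(d)\leq4\sqrt2\,n$ such that
$$\big|\E[(\ell^Tr_{m,k})(\tilde\ell^Tr_{m',k-d})]\big|\leq\Phi_m(d)\,|\ell|\,|\tilde\ell|$$
for all $m'\neq m$, all $1\leq d\leq k$ and all vectors $\ell,\tilde\ell$.
\end{lemma}
\begin{proof}
This is shown in Appendix \ref{cross_app}.
\end{proof}

Let $c(M,n)$ be the least constant such that $P^e_k\leq c(M,n)P^y_k$ for all steady state systems with $M$ sensors and $n$ states, all reception patterns and all $k$.

\begin{theorem}
\label{dim_thm}
In the steady state regime, with at most one reception at each time, $\check P_k\leq35nP^y_k$. Moreover, for $M\geq2$ and $n\geq1$,
$$\tfrac14\min(M,n)\leq c(M,n)\leq\min(c_M,35n).$$
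\end{theorem}
\begin{proof}
We keep the notation of the proof of Theorem \ref{upper_thm}. Put $f_j=|\ell_j|$ at reception times $j\leq k$ and $f_j=0$ at all other integers, so that $\sum_jf_j^2=s^2$. Let
$$f^*_j\triangleq\sup_{d\geq1}\frac{f_{j-1}+\dots+f_{j-d}}d .$$
The one-sided maximal inequality of Hardy and Littlewood \cite{HardyLittlewood} states that $\sum_j(f_j^*)^2\leq4\sum_jf_j^2$. As $\Phi_m$ is nonincreasing, summation by parts gives
$$\sum_{d\geq1}\Phi_m(d)f_{j-d}\leq f_j^*\sum_{d\geq1}\Phi_m(d)\leq4\sqrt2\,nf_j^* .$$
Different sensors are received at different times. Hence Lemmas \ref{residual_lemma} and \ref{cross_lemma} yield
\begin{align*}
\Big\|\sum_m\eta_m\Big\|^2&\leq s^2+2\sum_{j:f_j>0}f_j\sum_{d\geq1}\Phi_{\sigma_j}(d)f_{j-d}\\
&\leq s^2+8\sqrt2\,n\sum_jf_jf_j^*\leq(1+16\sqrt2\,n)s^2 .
\end{align*}
Since $s^2\leq a^TP_k^ya$, the triangle inequality in (\ref{two_errors}) gives
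$$a^T\check P_ka\leq\Big(1+\sqrt{1+16\sqrt2\,n}\Big)^2a^TP^y_ka\leq35n\,a^TP^y_ka .$$
Together with Theorem \ref{upper_thm} this proves the upper bounds. The lower bound is proved in Appendix \ref{dim_app}.
\end{proof}

The proof of Theorem \ref{upper_thm} would also apply if several packets could arrive together. Theorem \ref{dim_thm}, in contrast, depends on the collision channel.

\begin{example}
Take $M$ copies of sensor 2 from Example \ref{scalar_ex}, with independent noises. Let all of them be received at one time $k\geq2$, and at no other time. Then $P^y_k\leq2/M$. Each local estimate is a common variable $Z\in\mathcal H_0$ plus its own measurement noise, so $P^e_k\geq\Var(x_k|Z)$ for all $M$. This variance is positive, because $(w_{k-1},w_{k-2})$ has coefficients $(1,1)$ in $x_k$ and $(\frac12,\frac34)$ in $Z$. The ratio is therefore unbounded in $M$, although $n=1$.
\end{example}

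\section{Conclusion}
For $M\geq2$ sensors with independent noises and schedules that do not depend on the data, sending local estimates can be arbitrarily better than sending measurements, but it can be worse only by the factor $c_M$. This factor cannot be lowered. With steady state filters on a collision channel, the worst case is of order $\min(M,n)$. Questions left open include the exact value of $c(M,n)$, the worst ratio of optimal costs for prescribed reception probabilities, and whether the stepwise gains of \cite{LDQ} obey a uniform bound.

\appendix
\subsection{Two Tools for the Lower Bounds}
A \emph{finite model} has states $s_0,\dots,s_D$, indexed by \emph{age} and possibly of different dimensions. The state $s_0$ is Gaussian, and $s_a$ is a linear function of $s_{a-1}$ plus independent Gaussian noise. At age $a$, each sensor reads some linear functions of $s_a$ (possibly none) in independent nondegenerate Gaussian noise. Its local estimate is the conditional mean of $s_a$ given its readings so far. All means are zero.

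\begin{lemma}
\label{lift_lemma}
For every finite model there is a time invariant system with nilpotent $A$ and $n=\sum_a\dim s_a$ that has the following property in either regime. For $k>D$, the last diagonal blocks of $P^e_k$ and $P^y_k$ are the corresponding conditional covariances of $s_D$ under the pattern $(\sigma_{k-D},\dots,\sigma_k)$.
\end{lemma}
\begin{proof}
Start an independent copy of the finite model at each time, and let block $a$ of $x_k$ hold the copy whose age is $a$. Then $A$ is a block shift, and $Q$, $C_m$, $R_m$ are block diagonal. A copy started at a time $\geq1$ is independent of the other copies and of the initial conditions. The transient filters therefore treat it as in the finite model. Their gains are constant and block diagonal for $k>D$, so the steady state filters do the same. The remaining blocks of the packets are independent of this copy.
\end{proof}

The second tool is a form of the Cram\'er--Rao bound.

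\begin{lemma}
\label{test_lemma}
Let $\omega\sim N(0,\Sigma)$ with $\Sigma>0$. Let $\theta(\omega)$ be a linear form and $Z(\omega)$ a linear map. If $\delta\neq0$ and $Z(\delta)=0$, then
$$\Var(\theta|Z)\geq\frac{\theta(\delta)^2}{\delta^T\Sigma^{-1}\delta}.$$
\end{lemma}
\begin{proof}
The error $\theta-\E[\theta|Z]$ is a linear form $g^T\omega$ with $g^T\delta=\theta(\delta)$, and $(g^T\delta)^2\leq(g^T\Sigma g)(\delta^T\Sigma^{-1}\delta)$.
\end{proof}

\subsection{Proof of Theorem \ref{sharp_thm}}
\label{sharp_app}
We first make the plug-in estimator lose almost $c_M$, by letting all sensors estimate one constant. We then add masking variables of large variance, which force the schedule and leave the remote estimator nothing better than plugging in.

\emph{Step 1: Weights.} Let $\xi\sim N(0,1/h)$, and let each sensor read $\xi$ a total of $N$ times, in independent unit noises $v_{m,j}$. After $j$ readings its estimation error is $(h\xi-\sum_{i\leq j}v_{m,i})/(h+j)$. Multiply this error by a weight $L_j$, sum over $m$ and $j$, and add $t\sqrt h\,\xi$. The result has variance
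$$V_e=\bigg(t+M\sqrt h\sum_{j=1}^N\frac{L_j}{h+j}\bigg)^2+M\sum_{i=1}^N\bigg(\sum_{j=i}^N\frac{L_j}{h+j}\bigg)^2 .$$
With $-v_{m,j}$ in place of the errors, the variance is $V_y=t^2+M\sum_jL_j^2$.

We use power weights, as in the near extremal cases of Hardy's inequality \cite{HLP}. Let $\alpha=1-1/b\in(\frac12,1)$ and
$$L_j=h^{-1/2}(1+j/h)^{-\alpha},\qquad t=\frac M{\alpha(c_M-1)} .$$
For $N=\infty$, comparison with an integral gives $\sum_{j\geq i}L_j/(h+j)\geq L_i/\alpha$. If then $h\to\infty$, Riemann sums give $\sum_jL_j^2\to1/(2\alpha-1)$ and $\sqrt h\sum_jL_j/(h+j)\to1/\alpha$. In this iterated limit $V_y\to t^2+M/(2\alpha-1)$, and
\begin{align*}
\liminf V_e&\geq\Big(t+\frac M\alpha\Big)^2+\frac M{\alpha^2(2\alpha-1)}\\
&=c_Mt^2+\frac{bM}{\alpha^2}+\frac M{\alpha^2(2\alpha-1)}\\
&=c_M\Big(t^2+\frac M{2\alpha-1}\Big).
\end{align*}
The first equality uses $t+M/\alpha=c_Mt$ and (\ref{identities}). The second uses $b(2\alpha-1)+1=b-1=c_M\alpha^2$. We can therefore fix finite $h$ and $N$ with $V_e>cV_y$.

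\emph{Step 2: The finite model.} Let $T=MN$ and $D=T+1$, and take parameters $\varepsilon,\Omega>0$. Up to age $T$ the model consists of $M$ independent \emph{units}, one for each phase of the round robin. In unit $g$, the \emph{owner} of age $a\in\{0,\dots,T+1\}$ is the sensor $\mu(a)\equiv g+a-T-1\pmod M$. Thus $\mu(T+1)=g$, consecutive owners differ, and each sensor owns $N$ of the ages $1,\dots,T$. Put $\Lambda_0=0$ and $\Lambda_a=L_{\lceil a/M\rceil}$ for $1\leq a\leq T$.

The state of a unit at age $a\leq T$ is $(X_a,d_a)$. Both vectors have coordinates numbered $0,\dots,M$, written as superscripts. The $d_a\sim N(0,(\Omega+\varepsilon)I)$ are independent of each other and of $\xi\sim N(0,1/h)$, and
$$X_a=G_a(X_{a-1}+d_a),\qquad X_{-1}=\xi\,(t\sqrt h,1,\dots,1)^T.$$
Here $G_a$ is the invertible matrix that adds $\Lambda_a$ times coordinate $\mu(a)$ to coordinate $0$. Hence $X^m_a=\xi+\sum_{i\leq a}d_i^m$ for $m\geq1$, and the \emph{output} of the unit is
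\begin{equation}
\label{output}
\rho\triangleq X^0_T=t\sqrt h\,\xi+\sum_{a=0}^T\big(d^0_a+\Lambda_aX_a^{\mu(a)}\big).
\end{equation}

At age $a$ every sensor reads every coordinate of $d_a$. A reading is either \emph{fine}, with noise variance $\varepsilon(\Omega+\varepsilon)/\Omega$, or \emph{coarse}, with noise variance $\Omega+\varepsilon$. Sensor $m$ reads coordinate $m$ finely, the owner also reads coordinate $0$ finely, and all other readings are coarse. For $a\geq1$ the owner in addition reads $X_a^{\mu(a)}+v_a$, with $v_a\sim N(0,1)$.

At age $T+1$ the state is $(\theta,\rho_1,\dots,\rho_M)$, where $\rho_g$ is the output of unit $g$ and $\theta\sim N(0,\Omega)$ is new and independent. Sensor $g$ reads $\theta+\rho_g$ in noise of variance $\varepsilon$.

\emph{Step 3: The local estimates.} Consider one unit. Each coordinate of $d_a$ has exactly one fine reading. Let $\bar d_a$ be the conditional mean of $d_a$ given these readings, and $\tilde d_a=d_a-\bar d_a$. Then $\bar d_a\sim N(0,\Omega I)$ and $\tilde d_a\sim N(0,\varepsilon I)$ are independent. We use the following mutually independent variables as coordinates:
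\begin{itemize}
\item \emph{core variables} $\xi$, $v_a$, $\tilde d_a$, whose variances do not depend on $\Omega$;
\item \emph{masks}, namely the $\bar d_a$ and the coarse noises, whose variances are at least $\Omega$.
\end{itemize}

Let $o_{m,a}$ be the conditional mean of $d_a$ given the readings of $d_a$ by sensor $m$. It equals $\bar d^i_a$ in a fine coordinate $i$, and half of the reading in a coarse one. Consequently, for any values of the core variables, \emph{all the vectors $o_{m,a}$ can be prescribed freely}, and the mask values that produce them do not depend on $\Omega$.

By subtracting its own fine estimates, the owner $m$ of an age $a\geq1$ turns its additional reading into
$$z_a=u_a+v_a,\qquad u_a\triangleq\xi+\sum_{i\leq a}\tilde d^m_i .$$
The variables $z_a$ of sensor $m$ are independent of its vectors $o_{m,i}$. Its estimate of $(X_a,d_a)$ is therefore a sum of two conditional means, and has the form
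\begin{equation}
\label{packet}
\begin{gathered}
(Y_{m,a}+U_{m,a},\ o_{m,a}+W_{m,a}),\\
Y_{m,a}=G_a(Y_{m,a-1}+o_{m,a}),\qquad Y_{m,-1}=0 .
\end{gathered}
\end{equation}
Here $(U_{m,a},W_{m,a})$ is the conditional mean of $(X_a,d_a)$ given the $z_i$ that sensor $m$ has seen up to age $a$. It is linear in the core variables, with coefficients that do not depend on $\Omega$. It vanishes for $a=0$, and $W^0_{m,a}=0$ for all $a$.

In the sum in (\ref{output}), replace $d_a^0$ and $X_a^{\mu(a)}$ by the owner's estimates at age $a$, and subtract the resulting sum from $\rho$. This leaves
$$\Delta=t\sqrt h\,\xi+\sum_{a=0}^T\tilde d^0_a+\sum_{a=1}^T\Lambda_a(u_a-\hat u_a),$$
where $\hat u_a$ is the conditional mean of $u_a$ given the owner's $z_i$, $i\leq a$. Thus $\Delta$ is a linear form in the core variables that does not depend on $\Omega$. As $\varepsilon\to0$ we have $u_a\to\xi$ in mean square, while the covariance of the $z_i$ stays at least $I$. By Step 1, $\Var\Delta\to V_e$. Fix $\varepsilon$ such that
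\begin{equation}
\label{eps_choice}
\Var\Delta>cV,\qquad V\triangleq V_y+(T+3)\varepsilon .
\end{equation}

\emph{Step 4: Sending measurements.} Index the pattern by age. Suppose that it is round robin, with $\sigma_{T+1}=g$. Then the owner in unit $g$ is received at every age, and the remote estimator can form
$$\sum_{a=0}^T\bar d_a^0+\sum_{a=1}^T\Lambda_a\big(X_a^{\mu(a)}+v_a\big).$$
By (\ref{output}) this estimates $\rho_g$ with error variance $V_y+(T+1)\varepsilon$. The last reading then gives $\theta$ with error variance $V-\varepsilon$.

\emph{Step 5: Sending estimates.} We claim that for large $\Omega$, the conditional variance of $\theta$ is at least $cV$ under every pattern. There are finitely many patterns, so we may fix one. If $\sigma_{T+1}=0$, the conditional variance is $\Omega$. Suppose that $\sigma_{T+1}=g\geq1$.

By the Kalman recursion, the last packet is a function of the last reading of sensor $g$ and of its estimates of $\rho_1,\dots,\rho_M$ at age $T$. Let $Z$ consist of these quantities and of all packets received up to age $T$. It suffices to bound $\Var(\theta|Z)$, for which we use Lemma \ref{test_lemma}. The vector $\omega$ lists the core variables and masks of all units, $\theta$, and the noise in the last reading.

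In the test vector $\delta$, set that noise and all variables of the units other than $g$ to zero, and set $\theta=-\rho_g$. Then $Z(\delta)=0$ provided that, in unit $g$, all received vectors (\ref{packet}) vanish and $Y_{g,T}+U_{g,T}=0$. We now work in unit $g$.

\emph{Case 1: $\sigma_a=\mu(a)$ for all $a\leq T$.} Let $\Sigma_c$ be the covariance of the core variables and $\gamma$ the coefficient vector of $\Delta$. Give the core variables the values $\Sigma_c\gamma$. Set $o_{\mu(a),a}=-W_{\mu(a),a}$ for each $a\leq T$, and set $o_{m,a}=0$ for $m\notin\{\mu(a),\mu(a+1)\}$. The second half of each received vector is now zero, and so is the whole vector at age $0$.

For $a=0,\dots,T$ in turn, choose $o_{m,a}$ with $m=\mu(a+1)$ as follows. If $a<T$, make $Y_{m,a+1}=-U_{m,a+1}$. If $a=T$, make $Y_{g,T}=-U_{g,T}$. This is possible because $o_{m,a}$ enters through the invertible matrix $G_{a+1}G_a$, or $G_T$, respectively. As $m\neq\mu(a)$, the choice changes no vector received up to age $a$.

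Thus $Z(\delta)=0$. Since the owners' estimates vanish, $\rho_g(\delta)=\Delta(\delta)=\Var\Delta$. The vector $\delta$ does not depend on $\Omega$, so
$$\Var(\theta|Z)\geq\frac{(\Var\Delta)^2}{\Var\Delta+O(1/\Omega)} .$$
By (\ref{eps_choice}) this exceeds $cV$ for large $\Omega$.

\emph{Case 2: Some owner is missed.} Let $a\leq T$ be the last age with $\sigma_a\neq\mu(a)$, and let $m=\mu(a)$. Sensor $m$ is received neither at age $a$ nor at age $a+1$, because $\sigma_{a+1}=\mu(a+1)\neq m$. Let $\mathbf e=(1,0,\dots,0)^T$, which is fixed by every $G_i$. Set $o_{m,a}=\mathbf e$ and, if $a<T$, set $o_{m,a+1}=-\mathbf e$. Set the core variables and all other $o_{m',i}$ to zero.

Sensor $m$ reads coordinate $0$ finely at age $a$ and coarsely at the next age of the unit. Hence $d_a=\mathbf e$, all other $d_i$ vanish, and $\rho_g(\delta)=1$. By (\ref{packet}), the only nonzero local estimates are those of sensor $m$ at ages $a$ and $a+1$, which are not received. The only nonzero $Y_{m',i}$ is $Y_{m,a}$, and $(m,a)\neq(g,T)$ since $\mu(T)\neq g$. So $Z(\delta)=0$, $\theta(\delta)=-1$ and $\delta^T\Sigma^{-1}\delta=O(1/\Omega)$. Therefore $\Var(\theta|Z)\to\infty$ as $\Omega\to\infty$, and the claim follows.

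\emph{Step 6: The time invariant system.} Fix $\Omega$ as in Step 5, apply Lemma \ref{lift_lemma}, and put $k_0=T+2$. Multiply all state coordinates other than $\theta$ by a positive constant so small that their total variance is at most $\varepsilon$ for $k\geq k_0$. This change of coordinates acts invertibly on the local estimates, so the packets carry the same information. Steps 4 and 5 now give $\tr P^y_k\leq V$ under round robin and $\tr P^e_k\geq cV$ under every pattern. Multiplying the state by $V^{-1/2}$ completes the proof.

\subsection{Proof of Lemma \ref{cross_lemma}}
\label{cross_app}
The argument uses Green's formula and area integrals of a Blaschke product, a technique from the theory of rational functions; see Dyn'kin \cite{Dynkin}. We derive the estimates that we need.

Let $|\ell|=|\tilde\ell|=1$, and write $w_k=Q^{1/2}\bar w_k$ with $\bar w_k$ standard. Let $S_m$ be the innovation covariance of sensor $m$. By (\ref{local_error}), the process noise part of $\ell^Tr_{m,k}$ is $\sum_{j\geq1}h_j\bar w_{k-j}$, where
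$$H(z)\triangleq\sum_{j\geq1}h_jz^{-j}=\ell^TS_m^{-1}C_m(zI-F_m)^{-1}Q^{1/2}.$$
The sequence $\ell^Tr_{m,k}$ is white with variance at most one, and its process and measurement noise parts are independent. Comparing spectral densities gives $|H(z)|\leq1$ for $|z|=1$. Define $\tilde h_j$ and $\tilde H$ in the same way from $\tilde\ell$ and $m'$. Since $m'\neq m$, the covariance to be bounded is
$$\kappa_d=\sum_{j\geq1}h_{j+d}\tilde h_j^T=\frac1{2\pi\mathrm i}\oint_{|z|=1}z^{d-1}H(z)\tilde H(1/z)^T\,dz .$$

Let $\phi_1,\dots,\phi_n$ be the eigenvalues of $F_m$, and put
$$B(z)=\prod_{l=1}^n\frac{z-\phi_l}{1-\bar\phi_lz},\qquad u=1-|B|^2 .$$
The function $\Psi(z)=B(z)H(z)\tilde H(1/z)^T$ is analytic near the closed unit disc $\overline{\mathbb D}$, and $|\Psi|\leq1$ on $\overline{\mathbb D}$ by the maximum principle. On the unit circle, $1/B=\bar B(2-|B|^2)$. The derivative of the latter expression with respect to $\bar z$ is $2\overline{B'}u$. With $da$ denoting area measure, Green's formula gives
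$$\kappa_d=\frac2\pi\int_{\mathbb D}z^{d-1}\Psi\,\overline{B'}\,u\,da .$$
Hence
$$|\kappa_d|\leq\Phi_m(d)\triangleq\frac2\pi\int_{\mathbb D}|z|^{d-1}|B'|\,u\,da .$$
This sequence is nonincreasing and depends only on $F_m$. Using $\sum_{d\geq 1}|z|^{d-1}\leq2/(1-|z|^2)$ and the Cauchy--Schwarz inequality,
\begin{equation}
\label{phi_sum}
\sum_{d\geq1}\Phi_m(d)\leq\frac4\pi\Big(\int_{\mathbb D}|B'|^2da\Big)^{1/2}\mathcal I^{1/2},
\end{equation}
where $\mathcal I\triangleq\int_{\mathbb D}u^2(1-|z|^2)^{-2}da$. This integral is finite because $u=O(1-|z|)$.

The vector field $z/(1-|z|^2)$ has divergence $2/(1-|z|^2)^2$. Integration by parts, with a vanishing boundary term, gives
$$\mathcal I\leq\int_{\mathbb D}\frac{u\,|\nabla u|}{1-|z|^2}\,da\leq\mathcal I^{1/2}\Big(\int_{\mathbb D}|\nabla u|^2da\Big)^{1/2}.$$
Since $B$ covers the disc exactly $n$ times, $\int_{\mathbb D}|B'|^2da=\pi n$ and
$$\mathcal I\leq4\int_{\mathbb D}|B|^2|B'|^2da=4n\int_{\mathbb D}|z|^2da=2\pi n .$$
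Substituting in (\ref{phi_sum}) gives the bound $4\sqrt2\,n$.

\subsection{Proof of the Lower Bound in Theorem \ref{dim_thm}}
\label{dim_app}
The empty pattern shows that $c(M,n)\geq1$, which settles $n=1$. For $n\geq2$ let $D=\min(M,n-1)$, and consider the scalar finite model
$$s_0\sim N(0,\Omega),\qquad s_1=\dots=s_D=s_0+w,$$
with $w\sim N(0,1)$. Each sensor $m\leq D$ reads $s_0+\tilde v_m$ at age $0$ and $s_m+v_m$ at age $m$, with noise variances $1/\Omega$ and $1$. Nothing is received at age $0$, and sensor $m$ is received at age $m$.

Averaging the received measurements estimates $s_D$ with error variance $1/D$. The local estimate of sensor $m$ at age $m$ is
$$(1-\kappa)\gamma(s_0+\tilde v_m)+\kappa(s_0+w+v_m),$$
where the Kalman gains $\gamma$ and $\kappa$ do not depend on $m$, and $\gamma\to1$, $\kappa\to\frac12$ as $\Omega\to\infty$.

In Lemma \ref{test_lemma} take $\tilde v_m=0$, $v_m=-1$, $w=D$, and the value of $s_0$ that makes all these estimates zero. That value tends to $-(D-1)/2$, so $s_D\to(D+1)/2$ and $\delta^T\Sigma^{-1}\delta\to D^2+D$. The conditional variance of $s_D$ given the estimates is thus at least $(D+1)/(4D)-o(1)$.

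Lemma \ref{lift_lemma} turns this model into a stable system with $D+1\leq n$ states. Adding independent stable states and unused sensors as needed, we obtain $c(M,n)\geq(D+1)/4\geq\frac14\min(M,n)$.

\begin{thebibliography}{99}

\bibitem{XuHespanha}
Y.~Xu and J.~P. Hespanha, ``Estimation under uncontrolled and controlled communications in networked control systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2005, pp. 842--847.

\bibitem{Schenato}
L.~Schenato, ``Optimal estimation in networked control systems subject to random delay and packet drop,'' \emph{IEEE Trans. Autom. Control}, vol.~53, no.~5, pp. 1311--1317, 2008.

\bibitem{GuptaHassibiMurray}
V.~Gupta, B.~Hassibi, and R.~M. Murray, ``Optimal LQG control across packet-dropping links,'' \emph{Systems and Control Letters}, vol.~56, pp. 439--446, 2007.

\bibitem{LDQ}
A.~S. Leong, S.~Dey, and D.~E. Quevedo, ``Sensor scheduling in variance based event triggered estimation with packet drops,'' arXiv:1511.04792, 2015.

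\bibitem{ChiusoSchenato}
A.~Chiuso and L.~Schenato, ``Information fusion strategies and performance bounds in packet-drop networks,'' \emph{Automatica}, vol.~47, 2011.

\bibitem{BarShalomCampo}
Y.~Bar-Shalom and L.~Campo, ``The effect of the common process noise on the two-sensor fused-track covariance,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~22, 1986.

\bibitem{ChenKirubarajanBarShalom}
H.~Chen, T.~Kirubarajan, and Y.~Bar-Shalom, ``Performance limits of track-to-track fusion versus centralized estimation: Theory and application,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~39, 2003.

\bibitem{GuptaMartinsBaras}
V.~Gupta, N.~C. Martins, and J.~S. Baras, ``Optimal output feedback control using two remote sensors over erasure channels,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.

\bibitem{Sui}
T.~Sui, D.~Marelli, X.~Sun, and M.~Fu, ``Multi-sensor state estimation over lossy channels using coded measurements,'' arXiv:1905.11477, 2019.

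\bibitem{AndersonMoore}
B.~D.~O. Anderson and J.~B. Moore, \emph{Optimal Filtering}. Prentice Hall, 1979.

\bibitem{Kalman}
R.~E. Kalman, ``When is a linear control system optimal?'' \emph{J. Basic Engineering}, vol.~86, pp. 51--60, 1964.

\bibitem{HardyLittlewood}
G.~H. Hardy and J.~E. Littlewood, ``A maximal theorem with function-theoretic applications,'' \emph{Acta Math.}, vol.~54, pp. 81--116, 1930.

\bibitem{HLP}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.

\bibitem{Dynkin}
E.~Dyn'kin, ``Inequalities for rational functions,'' \emph{J. Approx. Theory}, vol.~91, 1997.

\end{thebibliography}
\end{document}
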